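# How Far Synthetic Labels Can Improve Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## The Exact Price of Distribution-Free Validity

**Abstract.** Synthetic labels can show how a prediction threshold should vary across inputs, but a distribution-free guarantee must hold even when those labels are wrong. We determine the smallest mean-squared conditional-coverage error compatible with such a guarantee. The result is an exact local minimax constant over all threshold procedures. It allows paired labels, a finite synthetic pool, overlapping coverage groups, and a prescribed coverage slack. The constant is an efficiency bound for learning plus a price of validity, which depends on the form of the guarantee. For marginal coverage, procedures valid under exchangeability pay $1/2$ of an explicit variance. Procedures valid under every i.i.d. law pay $1/e$ of a variance that paired labels can reduce further. Thus a correct but uncertified labeler delivers exactly $1-1/e$ of the gain from certified pooling for a scalar threshold, while conformal methods obtain at most one half. With abundant synthetic labels, an explicit rank rule attains the optimum. For absolute coverage error the optimal rates also differ: they are $n^{-1/2}$ under exchangeability and $(n\log n)^{-1/2}$ under i.i.d. validity.

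## 1 Introduction

Conformal prediction guarantees coverage $\tau=1-\alpha$ on average over inputs and over the data used to build the set. A deployed set can still have poor coverage at many inputs. When trusted labels are scarce, it is natural to correct this with labels from an auxiliary model.

Chen and Li (2026) study one such pipeline. They learn a score quantile by prediction-powered pinball regression and conformalize it on a separate trusted split. Their expansion of the mean-squared conditional-coverage error (MSCE) exposes two obstacles. First, calibration contributes a term that the synthetic pool leaves untouched. Second, conditionally independent synthetic labels give no first-order gain under exact specification, even if their law is exactly right. They show that direct pooling does gain once the synthetic law is externally certified.

These findings concern particular procedures. We ask what is possible for *any* procedure that keeps a finite-sample guarantee against every labeler.

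The answer is simplest for a scalar threshold. Put $\sigma^2=\tau\alpha$. Suppose the synthetic scores happen to be independent draws from the true law, and the $n$ trusted scores form a fraction $\varrho$ of all scores. The optimal limit of $n\,\mathbb E\,\mathrm{MSCE}$ is then

$$
\sigma^2\{\varrho+c(1-\varrho)\},\qquad
c=\begin{cases}
1/2&\text{with coverage}\ge\tau\text{ under exchangeability},\\
1/e&\text{with coverage}\ge\tau\text{ under every i.i.d. law}.
\end{cases}
$$

Split conformal prediction corresponds to $c=1$, and certified pooling to $c=0$.

Both constants come from a Gaussian problem. Let $G\sim N(h,1)$ be the standardized coverage deficit of the pooled threshold on trusted data, where $h=0$ if the labeler is right. A procedure raises the threshold by some amount $\delta(G)$. Exchangeability forces it to repair the observed deficit, so $\delta(G)\ge G$, and the best choice is $G_+$. Validity under i.i.d. sampling requires only $\mathbb E_h\delta(G)\ge h$ for all $h$, and the best choice is $e^{G-3/2}$. At $h=0$ these rules have second moments $1/2$ and $1/e$. We prove that such Gaussian problems constrain all valid procedures, and that their solutions can be implemented with finite-sample validity.

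**Contributions.**

- We find the exact local minimax MSCE under both kinds of validity, for a general working model and any finite family of coverage constraints (Theorem 3.3).
- We evaluate it for marginal and disjoint-group coverage. This gives the full tradeoff between coverage slack and error, and the optimal counterpart of the expansion of Chen and Li (Corollaries 3.4 and 3.5).
- For an abundant pool, we give an optimal rule that needs no tuning (Theorem 3.6). We also solve the absolute-error problem at every sample size and obtain its sharp asymptotics (Theorem 3.7).

### 1.1 Related Works

**Conditional coverage.** Exact conditional validity cannot be achieved by informative distribution-free methods (Vovk, 2012; Barber et al., 2021). Plassier et al. (2025) improve conditional coverage by learning a score quantile. Gibbs et al. (2025) guarantee coverage under a class of covariate weights, which is the form of constraint we use. Duchi (2025) studies optimal rates for its sample-conditional version. Burnaev and Vovk (2014) ask what conformalization costs when a model is correct, for conformalized ridge regression.

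**Synthetic-powered calibration.** Bashari et al. (2025a,b) use synthetic data while allowing a bounded loss in the guarantee. Min et al. (2026) use imperfect auxiliary data for localized prediction. Wang et al. (2026) reduce the asymptotic variance of realized coverage by reweighting with side information. Our use of paired labels is the control variate of Robins et al. (1994) and Angelopoulos et al. (2023). The new element is the optimum over all procedures under a one-sided finite-sample constraint.

**Exchangeability and i.i.d. sampling.** Prediction sets that are marginally valid under exchangeability can be represented as conformal sets; see Tibshirani et al. (2026). Vovk (2025) improves inductive conformal predictors by using the i.i.d. assumption. His binary predictors maximize over a binomial parameter, and Section 3.4 uses the same device. The factor $e$ in his work concerns e-values and p-values of order $1/n$. Ours concerns conditional coverage at a fixed level.

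**Constrained risk.** Adding a function of a specification statistic to an efficient estimator is classical (Bickel, 1984; Armstrong et al., 2025). Our lower bounds use limit experiments (van der Vaart, 1998) and the Cauchy–Schwarz argument of Chapman and Robbins (1951) and Brown and Low (1996). Our validity proof uses a stability margin, in the spirit of Ndiaye (2022).

## 2 Preliminaries and Problem Setting

**Threshold procedures.** A trusted observation is $O=(X,S^\dagger,S)$, where $S$ and $S^\dagger$ are the nonconformity scores of the true and synthetic outcomes. Write $Z=(X,S^\dagger)$. We observe $O_1,\dots,O_n$ and a pool $\widetilde Z_1,\dots,\widetilde Z_N$, with empirical averages $P_n$ and $\widetilde P_N$. Here $n$ counts all trusted labels, whether used for learning or calibration. The test observation is $O_{n+1}$.

A *procedure* maps the data and independent randomness to a threshold $\widehat q(x)\in[-\infty,\infty]$, and reports $\{y:S(x,y)\le\widehat q(x)\}$. Holding $\widehat q$ fixed, define

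$$
\pi(x)=\Pr\{S\le\widehat q(x)\mid X=x\},\qquad
\mathrm{MSCE}=\mathbb E_X\{\pi(X)-\tau\}^2 .
$$

**Two kinds of validity.** Fix $\tau\in(0,1)$, bounded weights $w_1,\dots,w_d\ge0$, and a slack $\gamma\ge0$. Put $\tau_n=\tau-\gamma/\sqrt n$. We require

$$
\mathbb E\big[w_j(X_{n+1})\big(\mathbf 1\{S_{n+1}\le\widehat q(X_{n+1})\}-\tau_n\big)\big]\ge0,
\qquad j=1,\dots,d. \tag{1}
$$

The usual marginal guarantee has $d=1$, $w_1=1$ and $\gamma=0$. Indicator weights give group coverage.

A procedure is *exchangeably valid* if (1) holds for every joint law of the observations and pool that is invariant under permutations of $O_1,\dots,O_{n+1}$. The procedure of Chen and Li has this property for marginal coverage. A procedure is *i.i.d. valid* if (1) holds whenever the $O_i$ are i.i.d. from an arbitrary law $Q$ and the pool is an independent sample from its $Z$-marginal. Neither notion assumes anything about the labeler's accuracy.

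**Working models.** Fix a law $P$ whose conditional score CDFs $F_x$ are continuous. Under $P$, the variable $R=F_X(S)$ is uniform and independent of $X$. Set

$$
I=\mathbf 1\{R\le\tau\},\qquad \zeta=\tau-I,\qquad \mu(Z)=\mathbb E(\zeta\mid Z).
$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P_X)$. We assume that each weight has positive mean and normalize it so that $\mathbb Ew_j=1$. Suppose $n/N\to\kappa\in(0,\infty)$, and put $\omega=1/(1+\kappa)$.

For a bounded mean-zero function $g(O)$, define $dP_{n,g}=(1+g/\sqrt n)\,dP$ and

$$
\bar g=\mathbb E(g\mid Z),\qquad
[g,g']=\mathbb E(gg')+\kappa^{-1}\mathbb E(\bar g\bar g'),\qquad
Ag=\mathbb E(\zeta g\mid X).
$$

The form $[\cdot,\cdot]$ is the Fisher information of the two samples. To first order, $Ag/\sqrt n$ is the conditional coverage that the $P$-quantile loses under $P_{n,g}$.

A *working model* specifies the laws at which we want low error. It enters through its tangent space $\mathcal T$, a linear space of such functions $g$. Validity is still required outside the model.

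**Assumption 2.1 (Finite-dimensional quantile model).** There are $[\cdot,\cdot]$-orthonormal $t_1,\dots,t_p\in\mathcal T$ such that $Ag=\sum_k[g,t_k]\,At_k$ for every $g\in\mathcal T$.

This holds for every finite-dimensional $\mathcal T$, and for the semiparametric models in Section 3.3. Write

$$
b_k=At_k,\qquad B\theta=\sum_k\theta_kb_k,\qquad V=\sum_k\|b_k\|^2 .
$$

Then $V$ is the classical efficiency bound, which applies if the model is certified and (1) is dropped.

**Optimal error.** For $\bullet\in\{\mathrm{ex},\mathrm{iid}\}$, define

$$
\mathcal R_\bullet=\inf\ \sup_{g\in\mathcal T}\ \limsup_{n\to\infty}\ n\,\mathbb E_{P_{n,g}}\mathrm{MSCE}. \tag{2}
$$

The infimum is over sequences of procedures that have the corresponding validity at every $n$. Both the data and the MSCE refer to $P_{n,g}$. As usual in local minimax theory, procedures may depend on the center $P$, but not on $g$.

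## 3 Methodology and Theory

**Roadmap.** We first turn a Gaussian decision rule into a finite-sample valid procedure. We then show that this construction is optimal and compute its error. Finally, we give explicit rules for an abundant pool. All proofs are in Appendix A.

### 3.1 Audited quantile learning

Define

$$
\Delta_n(g)=n^{-1/2}\Big\{\sum_{i\le n}g(O_i)+\sum_{i\le N}\bar g(\widetilde Z_i)\Big\},
\qquad \xi_n=(\Delta_n(t_k))_{k\le p}.
$$

The function $B\xi_n$ estimates the coverage deficit efficiently within the working model. The remaining deficit on weight $j$ is measured, without and with a control variate, by

$$
G^{\rm ex}_{n,j}=\sqrt n\,P_n(w_j\zeta)-\langle w_j,B\xi_n\rangle,\qquad
G^{\rm iid}_{n,j}=G^{\rm ex}_{n,j}+\omega\sqrt n\,(\widetilde P_N-P_n)(w_j\mu).
$$

Their limiting covariances are

$$
\Sigma^{\rm ex}_{jl}=\sigma^2\langle w_j,w_l\rangle-\sum_k\langle w_j,b_k\rangle\langle w_l,b_k\rangle,
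\qquad
\Sigma^{\rm iid}_{jl}=\Sigma^{\rm ex}_{jl}-\omega\,\mathbb E(w_jw_l\mu^2). \tag{3}
$$

When the kind of validity is fixed, we drop the superscript and write $G\sim N(0,\Sigma)$.

Let $H_0$ be the span of $1$, the $w_j$ and the $b_k$. We fix bounded versions of all conditional expectations and of a basis of $H_0$, so the construction is defined under every law.

**Definition 3.1 (Safe rule).** Let $\delta:\mathbb R^d\to H_0$ be Lipschitz, and put $k_j(z)=\langle w_j,\delta(z)\rangle-z_j+\gamma$. The rule is *ex-safe* if every $k_j$ is nonnegative. It is *iid-safe* if every $k_j$ is nonnegative outside a ball and satisfies $\mathbb Ek_j(G+h)\ge0$ for all $h\in\mathbb R^d$.

Given a safe rule and $\varepsilon>0$, compute $u=B\xi_n+\delta(G_n)$. Then audit three conditions on the same data.

1. $|(\xi_n,G_n)|\le\log n$.
2. $|P_nf-Pf|\le n^{-1/4}$ for every product $f$ of two functions from the list $1,w_j,w_j\zeta,w_j\mu,t_k,\bar t_k$.
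3. For every $j$,
$$
\sqrt n\,P_n\Big[w_j\Big(\mathbf 1\Big\{R\le\tau+\frac{u(X)+2\varepsilon}{\sqrt n}\Big\}-I\Big)\Big]\ge\langle w_j,u\rangle+\varepsilon .
$$

If all three hold, accept the scores $s$ with $F_x(s)\le\tau+\{u(x)+3\varepsilon\}/\sqrt n$. Otherwise accept every score. The third condition checks that moving the threshold changes empirical coverage by the intended amount.

**Proposition 3.2 (Validity and error of the audited procedure).** For a safe rule and $\varepsilon>0$, there is $n_0$ such that the procedure has the corresponding validity for all $n\ge n_0$. Under Assumption 2.1, for every $g\in\mathcal T$,

$$
n\,\mathbb E_{P_{n,g}}\mathrm{MSCE}\to V+\mathbb E\|\delta(G)+3\varepsilon\|^2 .
$$

The number $n_0$ does not depend on the data-generating law. Accepting every score when $n<n_0$ gives validity at all sample sizes.

### 3.2 What does validity cost?

Define two Gaussian values:

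$$
\Gamma_{\rm ex}=\mathbb E\min\big\{\|u\|^2:\ \langle w_j,u\rangle\ge G_j-\gamma\ \text{ for all }j\big\}, \tag{4}
$$

$$
\Gamma_{\rm iid}=\inf\big\{\mathbb E\|\delta(G)\|^2:\ \mathbb E\langle w_j,\delta(G+h)\rangle\ge h_j-\gamma\ \text{ for all }j,\ h\in\operatorname{range}\Sigma\big\}. \tag{5}
$$

Each uses its own covariance from (3). Here $u\in H_0$, and $\delta$ ranges over square-integrable $H_0$-valued maps.

**Theorem 3.3 (Exact price of validity).** Under Assumption 2.1,

$$
\mathcal R_{\rm ex}=V+\Gamma_{\rm ex},\qquad \mathcal R_{\rm iid}=V+\Gamma_{\rm iid}.
$$

The lower bounds assume no sample splitting, stability or asymptotic linearity. They also allow thresholds outside the working model.

**Corollary 3.4 (The constants $1/2$ and $1/e$).** Suppose the weights have disjoint supports, and put $s_j^2=\Sigma^\bullet_{jj}$. Then

$$
\Gamma_\bullet=\sum_{j:\,s_j>0}\frac{s_j^2}{\|w_j\|^2}\,c_\bullet(\gamma/s_j),
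$$

where, for a standard normal $W$,

$$
c_{\rm ex}(x)=\mathbb E(W-x)_+^2,\qquad
c_{\rm iid}(x)=\frac{e^{-\lambda^2}}{\lambda^2},\qquad
\lambda=\frac{x+\sqrt{x^2+4}}2 .
$$

In particular, for the usual marginal guarantee,

$$
\mathcal R_{\rm ex}=V+\tfrac12\Sigma^{\rm ex},\qquad
\mathcal R_{\rm iid}=V+\tfrac1e\Sigma^{\rm iid}. \tag{6}
$$

If marginal coverage is also at most $\tau+o(n^{-1/2})$ under every $P_{n,g}$, including $g\notin\mathcal T$, the local minimax error is at least $V+\Sigma^\bullet$.

The last statement explains why standard calibration misses these gains. Its familiar upper bound on coverage forces it to pay the whole variance.

### 3.3 How much do synthetic labels help?

Consider a linear quantile model $q^\star(x)=\theta^\top\phi(x)$, with conditional score density $f_\star(x)$ at the quantile. A parameter change moves coverage within the space $\mathcal E$ spanned by the coordinates of $f_\star\phi$. Assume that $\mathcal E$ has dimension $p$ and consists of bounded functions.

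To obtain short formulas, suppose that

$$
v=\sigma^2-\omega\,\mathbb E(\mu^2\mid X)
$$

is constant. This is the variance left after the best use of paired labels. It equals $\sigma^2$ when $S^\dagger\perp S\mid X$, as for any frozen deterministic labeler.

Put $\zeta^\dagger=\tau-\mathbf 1\{F_X(S^\dagger)\le\tau\}$ and $\varrho=\lim n/(2n+N)$. We consider three working models.

| Working model | Tangent space $\mathcal T$ | $\nu$ |
|---|---|---|
| (a) The single law $P$ | $\{0\}$ | $0$ |
| (b) Linear quantile, arbitrary labeler | $\{g:Ag\in\mathcal E\}$ | $v$ |
| (c) Linear quantile shared by the labeler | $\{g:Ag=\mathbb E(\zeta^\dagger g\mid X)\in\mathcal E\}$ | $\varrho\sigma^2$ |

In (c), we take $S$ and $S^\dagger$ to be conditionally i.i.d. under $P$.

**Corollary 3.5 (Optimal use of the three resources).** Let $\gamma=0$, and let the $d$ weights lie in $\mathcal E$ and have disjoint supports. In each model,

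$$
\mathcal R_{\rm ex}=p\nu+\frac d2(\sigma^2-\nu),\qquad
\mathcal R_{\rm iid}=p\nu+\frac de(v-\nu). \tag{7}
$$

Take the marginal guarantee. Model (a) gives the calibration error that no side information can remove: $\sigma^2/(2n)$ for conformal methods, and $v/(en)$ for i.i.d. valid methods. Their ratio becomes unbounded as pairing improves and the pool grows.

In model (b), i.i.d. validity is free to first order. Conformal methods forfeit half of the pairing gain in the constant direction.

Model (c) is the case in which prediction-powered pinball regression gives no first-order gain. With constant density and an intercept, the expansion of Chen and Li gives $\sigma^2(1+\sqrt{p-1})^2$ at the best power and label allocation. Formula (7) instead tends to $\sigma^2/e$ as the pool grows, whatever the value of $p$.

Certification would reduce the constant from $p\sigma^2$ to $p\varrho\sigma^2$. Without certification, the fraction of this gain that can be recovered is exactly $1-d/(ep)$. Under exchangeability it is $1-d/(2p)$.

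### 3.4 Can the optimum be reached without tuning?

We now consider the marginal guarantee and allow any pool size. Use the pool to fit continuous conditional score CDFs $\widehat F_x$ by any method, and condition on the fit. Put

$$
\widehat R_i=\widehat F_{X_i}(S_i),\qquad
J=\#\{i\le n:\widehat R_i>\tau\},\qquad
y=\frac{J-n\alpha}{\sigma\sqrt n}.
$$

**Exceedance rules.** Fix $\varphi:\{0,\dots,n\}\to[0,1]$. Round $(J+1)\varphi(J)$ at random to an adjacent integer $\ell$, preserving its mean. Let $\widehat t$ be the $\ell$th smallest of the $J$ values exceeding $\tau$. Set $\widehat t=\tau$ if $\ell=0$, and $\widehat t=1$ if $\ell=J+1$. Accept the scores with $\widehat F_x(s)\le\widehat t$.

Lemma A.3 shows that this rule is i.i.d. valid whenever

$$
r\{1-\mathbb E_r\varphi(J)\}\le\alpha\qquad\text{for all }r\in[0,1], \tag{8}
$$

where $J\sim\mathrm{Bin}(n,r)$ under $\mathbb E_r$.

Let $\varphi_a(j)=\{1-a(n+1)/(j+1)\}_+$ and $\alpha_n=(\alpha-n^{-1/2}\log n)_+$. The *exponential rule* is

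$$
\varphi(J)=\min\Big\{\varphi_{\alpha_n}(J),\ \frac{c_n\sigma}{\alpha\sqrt n}\,e^{y-3/2}\Big\}, \tag{9}
$$

where $c_n$ is the least constant satisfying (8). This constant depends only on $(n,\alpha)$.

**Theorem 3.6 (An explicit optimal rule).**

(i) Suppose $S^\dagger\perp S\mid X$ under $P$, and $n\ge\alpha/\tau$. For any pool size, every i.i.d. valid procedure satisfies

$$
\mathbb E_P\mathrm{MSCE}\ge\frac{\sigma^2}{e\,(\sqrt n+\sqrt{\tau/\alpha})^2}.
$$

(ii) The exponential rule is i.i.d. valid for every $n$ and every $\widehat F$. Its cutoff is at most the larger of $\tau$ and the split-conformal cutoff at level $1-\alpha_n$.

(iii) If $\widehat R$ has a continuous law and $\sup_{t\in[\tau,1]}\|P(\widehat R\le t\mid X)-t\|=o(n^{-1/2})$, then the exponential rule satisfies $n\,\mathbb E_P\mathrm{MSCE}\to\sigma^2/e$.

The same family is exactly optimal for the absolute error $\mathbb E|\pi(X)-\tau|$. This is the population target of the $L_1$-ERT diagnostic (Braun et al., 2025).

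**Theorem 3.7 (Absolute coverage error).** Suppose $S^\dagger\perp S\mid X$ under $P$. Let $L^\bullet_n$ be the least expected absolute error at $P$ among marginally valid procedures. For every $n$ and every pool size,

$$
L^{\rm ex}_n=\alpha\,\mathbb E_\alpha\varphi_\alpha(J),\qquad
L^{\rm iid}_n=\alpha\min\{\mathbb E_\alpha\varphi(J):\varphi\text{ satisfies (8)}\}.
$$

Both values are attained by exceedance rules with $\widehat F=F$, and

$$
L^{\rm ex}_n\sim\frac{\sigma}{\sqrt{2\pi n}},\qquad
L^{\rm iid}_n\sim\frac{\sigma}{e\sqrt{n\log n}}.
$$

## 4 Discussion

**What synthetic labels contribute.** A correct synthetic *law* reduces the learning term $V$. It also leaves a larger discrepancy for trusted data to check, but only a fraction $1/2$ or $1/e$ of that variance is paid back. Informative *pairing* reduces the discrepancy itself, from $\Sigma^{\rm ex}$ to $\Sigma^{\rm iid}$. Exchangeable validity cannot use this reduction, because it allows the pool to be unrelated to the trusted sample.

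**Limitations.** We optimize error where the working model holds. Elsewhere we guarantee (1), but not low MSCE. The general construction is tuned to $P$, and its $n_0$ is not explicit. Our tuning-free result covers an abundant pool and does not use pairing.

The factors $1/2$ and $1/e$ are obtained by overcovering by order $n^{-1/2}$ on average, so they do not imply smaller sets. The faster absolute-error rate uses rare large threshold increases, which squared error penalizes. All results concern thresholds of a fixed score.

## 5 Conclusion

The best conditional coverage available from synthetic labels is an efficiency bound plus an exact price of validity. That price depends on whether the guarantee must hold under exchangeability or under i.i.d. sampling. A correct labeler is useful without certification, and its full value is reached only by procedures that use the i.i.d. assumption.

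## A Technical Results and Proofs

### A.1 Local expansions

For any procedure, put $e_n(x)=\sqrt n\{F_x(\widehat q(x))-\tau\}$. Given $X=x$, the events $\{S\le\widehat q(x)\}$ and $\{I=1\}$ are nested. Their symmetric difference therefore has $P$-probability $|e_n(x)|/\sqrt n$. Holding $\widehat q$ fixed, we obtain

$$
\sqrt n\,\mathbb E_P\big[(\mathbf 1\{S\le\widehat q(x)\}-\tau)(1+g/\sqrt n)\mid X=x\big]
=e_n(x)-Ag(x)+O(|e_n(x)|/\sqrt n), \tag{10}
$$

uniformly in $x$. The covariate density ratio is $1+O(n^{-1/2})$. Hence the MSCE under $P_{n,g}$ satisfies

$$
\sqrt{n\,\mathrm{MSCE}}=\{1+O(n^{-1/2})\}\|e_n-Ag\|+O(n^{-1/2}), \tag{11}
$$

with constants depending only on $\|g\|_\infty$.

Let $\Lambda_n(g)$ be the likelihood ratio of the two samples. Each pool observation contributes a factor $1+\bar g/\sqrt n$. Taylor expansion and independence give

$$
\log\Lambda_n(g)=\Delta_n(g)-\tfrac12[g,g]+o_P(1),\qquad \mathbb E_P\Lambda_n(g)^4=O(1). \tag{12}
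$$

For bounded $a(X)$, put $\psi_a=a(\zeta-\omega\mu)$. Then $\bar\psi_a=(1-\omega)a\mu$. Since $(1-\omega)/\kappa=\omega$,

$$
[\psi_a,g]=\mathbb E(a\zeta g)=\langle a,Ag\rangle. \tag{13}
$$

Finally, let $\chi_j=\psi_{w_j}-\sum_k\langle w_j,b_k\rangle t_k$ and $T_n=(\xi_n,G_n)$.

**Lemma A.1 (Gaussian limit).** Let $g\in\mathcal T$ and $\theta_k=[g,t_k]$. Under $P_{n,g}$, all moments of $T_n$ are bounded and $T_n\Rightarrow(\theta+\xi,G)$, where $\xi\sim N(0,I_p)$ is independent of $G$. Moreover,

$$
G^{\rm iid}_{n,j}=\Delta_n(\chi_j)+o_P(1),\qquad
[\chi_j,t_k]=0,\qquad
[\chi_j,\chi_l]=\langle w_j,A\chi_l\rangle=\Sigma^{\rm iid}_{jl}.
$$

*Proof.* The first identity follows from $\omega n/N\to1-\omega$. The other two follow from (13) and the orthonormality of the $t_k$. They give the covariance in the i.i.d. case. In the exchangeable case, use

$$
\operatorname{Cov}\{\sqrt nP_n(w_j\zeta),\xi_{n,k}\}=\langle w_j,b_k\rangle,\qquad
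\mathbb E(w_jw_l\zeta^2)=\sigma^2\langle w_j,w_l\rangle .
$$

The limiting covariance is unchanged under $P_{n,g}$. The mean of $\xi_n$ tends to $\theta$, and that of $G_{n,j}$ tends to $\langle w_j,Ag-B\theta\rangle=0$. There are $O(n)$ independent summands, each of size $O(n^{-1/2})$. The Lindeberg theorem and Hoeffding's inequality finish the proof. ∎

### A.2 The audited procedure

*Proof of Proposition 3.2.*

**Step 1: a pathwise inequality.** Let $C_i$ indicate that $O_i$ is covered by the procedure trained on the pool and the other $n$ observations. The procedure is symmetric in its trusted inputs. Thus (1) is equivalent to $\mathbb E\Theta_j\ge0$, where

$$
\Theta_j=n^{-1/2}\sum_{i=1}^{n+1}w_j(X_i)(C_i-\tau_n).
$$

Put $M_n=G_n-G_n^{\rm ex}$, which is zero in the exchangeable case. We claim that for all large $n$ and every data set,

$$
\Theta_j\ge\min\big\{k_j(G_n)+M_{n,j}+\varepsilon/2,\ \alpha\sqrt n\,P_nw_j\big\}. \tag{14}
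$$

If all $n+1$ audits fail, every $C_i$ equals one and (14) holds.

Otherwise, choose an audit that passes, and let $u'$ be its fitted function. Replacing one observation changes $T_n$ by $O(n^{-1/2})$. Since $\delta$ is Lipschitz and $H_0$ is finite dimensional, all $n+1$ fitted functions are within $O(n^{-1/2})$ of $u'$ in sup norm. So for large $n$,

$$
C_i\ge\mathbf 1\big\{R_i\le\tau+(u'(X_i)+2\varepsilon)/\sqrt n\big\}\qquad\text{for every }i,
$$

whether or not the $i$th audit passes. Apply condition 3 for the chosen audit. Its condition 2 also gives $P_nw_j=1+O(n^{-1/4})$. Consequently,

$$
\Theta_j\ge\langle w_j,u\rangle+\varepsilon-\sqrt nP_n(w_j\zeta)+\gamma-O(n^{-1/4})
=k_j(G_n)+M_{n,j}+\varepsilon-O(n^{-1/4}).
$$

All constants are independent of the data, so (14) follows. For an ex-safe rule its right side is nonnegative. This proves exchangeable validity.

**Step 2: i.i.d. validity.** Suppose that for some $j$, laws $Q_n$ violate (1) along an infinite sequence. The audit must pass with probability at least $\alpha$ under $Q_n$. Otherwise the full set would be reported with probability above $\tau$, independently of the test point.

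Condition 2 and Chebyshev's inequality now imply $Q_nf\to Pf$ for each audited function. It follows that $\Xi_n=\alpha\sqrt nP_nw_j\to\infty$ in probability. The covariance of $G_n$ is determined by the audited moments. Thus the Lindeberg theorem gives $G_n-h_n\Rightarrow G$, where $h_n=\mathbb E_{Q_n}G_n$.

For fixed $L>0$, inequality (14) gives

$$
\Theta_j\ge\min\{k_j(G_n),L\}+M_{n,j}+\varepsilon/2-(L+M_{n,j}+\varepsilon/2-\Xi_n)_+ .
$$

Under $Q_n$, the variable $M_{n,j}$ has mean zero and bounded variance. The last term tends to zero in probability and is bounded in $L_2$, so its mean tends to zero. Hence

$$
\liminf\mathbb E\Theta_j\ge\varepsilon/2+\liminf\mathbb E\min\{k_j(G_n),L\}.
$$

Pass to a subsequence on which either $|h_n|\to\infty$ or $h_n\to h$. The function $k_j$ is continuous and nonnegative outside a ball, and so is bounded below. In the first case, the last limit inferior is nonnegative. In the second, it equals $\mathbb E\min\{k_j(G+h),L\}$, which increases to a nonnegative number as $L\to\infty$. Both cases contradict $\mathbb E\Theta_j<0$.

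**Step 3: the audit rarely fails near $P$.** Under $P$, Hoeffding's inequality shows that conditions 1 and 2 fail with probability smaller than any power of $1/n$.

Under condition 1, $u$ lies in a sup-norm ball of $H_0$ of radius $O(\log n)$. Cover this ball by an $\varepsilon/4$-net of size polynomial in $\log n$. If $u'$ is the nearest net point, the left side of condition 3 is at least

$$
\sqrt n\,P_n\big[w_j\big(\mathbf 1\{R\le\tau+(u'+7\varepsilon/4)/\sqrt n\}-I\big)\big].
$$

For fixed $u'$ and large $n$, this has mean $\langle w_j,u'\rangle+7\varepsilon/4$, because $R$ is uniform given $X$. That mean is at least $\langle w_j,u\rangle+3\varepsilon/2$. Failure thus requires a deviation of $\varepsilon/2$ at some net point.

The summands are bounded and have variance $O(n^{-1/2}\log n)$. Bernstein's inequality bounds each deviation probability by $\exp(-c\sqrt n/\log n)$. By a union bound, the audit fails with probability smaller than any power of $1/n$. The same holds under $P_{n,g}$, by (12) and Cauchy–Schwarz.

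**Step 4: error.** For large $n$, $e_n=u+3\varepsilon$ when the audit passes, and always $|e_n|\le\sqrt n$. By (11), Lemma A.1 and $Ag=B\theta$,

$$
n\,\mathbb E_{P_{n,g}}\mathrm{MSCE}\to\mathbb E\|B\xi+\delta(G)+3\varepsilon\|^2=V+\mathbb E\|\delta(G)+3\varepsilon\|^2. \qquad∎
$$

### A.3 The exact price of validity

**Lemma A.2 (Safe rules suffice).** For either kind of validity, there are safe rules with $\mathbb E\|\delta(G)\|^2$ arbitrarily close to $\Gamma_\bullet$.

*Proof.* The quadratic program in (4) is feasible for every value of $G$, since large constants satisfy its constraints. Its unique minimizer is continuous and piecewise affine in the right-hand side, with finitely many pieces given by the active constraints. It is therefore Lipschitz and ex-safe.

For (5), take a nearly optimal feasible $\delta_1$. Let $\mathcal K$ be the closed convex cone generated by the $w_j$. Projection onto $\mathcal K$ does not increase the norm and does not decrease any $\langle w_j,\cdot\rangle$. We may thus assume that $\delta_1$ takes values in $\mathcal K$. On $\mathcal K$, each $\langle w_j,\cdot\rangle$ is nonnegative.

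Write $z=z'+z''$, where $z'$ is the projection onto $\operatorname{range}\Sigma$, and set

$$
\rho(z)=2|z''|+2(|z'|-L/2)_+ .
$$

This function is convex and Lipschitz, and $\rho(z)\ge|z|$ for $|z|\ge L$. Given $\eta>0$, choose $L$ with $\mathbb E\rho(G)^2\le\eta^2$.

Approximate $\delta_1$ in Gaussian $L_2$ by a Lipschitz map, and project that map onto $\mathcal K$ to obtain $\delta_2$. The likelihood ratios of the shifts $h'\in\operatorname{range}\Sigma$ with $|h'|\le L$ are bounded in $L_2$. We can therefore make the approximation error at most $\eta$ and also ensure

$$
\mathbb E\langle w_j,\delta_2(G+h')\rangle\ge h'_j-\gamma-\eta\qquad(|h'|\le L).
$$

Define $\delta(z)=\delta_2(z')+\rho(z)+\eta$, where the last two terms are constant functions of $x$. Then $k_j(z)\ge\rho(z)-z_j$, which is nonnegative for $|z|\ge L$. If $|h|\ge L$, Jensen's inequality gives $\mathbb Ek_j(G+h)\ge\rho(h)-h_j\ge0$. If $|h|<L$, the last display gives

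$$
\mathbb Ek_j(G+h)\ge h'_j+2|h''|-h_j\ge0 .
$$

Thus $\delta$ is iid-safe. Its Gaussian $L_2$ norm exceeds that of $\delta_1$ by at most $3\eta$. ∎

*Proof of Theorem 3.3.* Proposition 3.2 and Lemma A.2 give the upper bounds as $\varepsilon\downarrow0$. For the lower bounds, take a valid sequence whose value in (2) is $r_\ast<\infty$.

**Step 1: separating the learning error.** Taking $g=0$ shows that $\mathbb E_P\|e_n\|^2$ is bounded. Let $e_n^0$ be the projection of $e_n$ onto $H_0$. Along a subsequence, $(e_n^0,T_n)\Rightarrow(e^0,\xi,G)$ under $P$. Put $D(\xi,G)=\mathbb E(e^0\mid\xi,G)$.

Apply (11) and (12) with $g=\sum_k\theta_kt_k$. The limiting likelihood ratio is $\exp(\theta^\top\xi-|\theta|^2/2)$. Fatou's lemma and conditional Jensen yield

$$
\mathbb E\|D(\xi+\theta,G)-B\theta\|^2\le r_\ast\qquad\text{for every }\theta .
$$

Now draw $\theta\sim N(0,s^2I_p)$ independently. Put $\xi'=\xi+\theta$ and $\beta=s^2/(1+s^2)$. Given $(\xi',G)$, the law of $\theta$ is $N(\beta\xi',\beta I_p)$. Since $\xi'$ is centered and independent of $G$,

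$$
r_\ast\ge\beta V+\mathbb E\|D(\xi',G)-\beta B\xi'\|^2\ge\beta V+\mathbb E\|\delta(G)\|^2,
\qquad \delta(z)=\mathbb ED(\xi',z). \tag{15}
$$

It remains to show that $\delta$ satisfies the constraints in (4) or (5). The theorem then follows by letting $s\to\infty$.

**Step 2: the i.i.d. constraints.** Take $g=\sum_k\theta_kt_k+\sum_la_l\chi_l$, and put $h=\Sigma a$. Validity under $P_{n,g}$, together with (10) and Lemma A.1, gives

$$
\mathbb E_P\{\Lambda_n(g)\langle w_j,e_n\rangle\}\ge\langle w_j,B\theta\rangle+h_j-\gamma-o(1).
$$

Here we used that $\Lambda_n(g)\|e_n\|$ is bounded in $L_{4/3}$, by (12) and Hölder's inequality. The same bound gives uniform integrability, so we may pass to the limit:

$$
\mathbb E\langle w_j,D(\xi+\theta,G+h)\rangle\ge\langle w_j,B\theta\rangle+h_j-\gamma. \tag{16}
$$

Average over $\theta$. Fubini's theorem applies because $D(\xi',G)$ and the likelihood ratio of the shift $h$ are square integrable. The result is the constraint in (5).

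**Step 3: the exchangeable constraints.** Write the trusted part of $T_n$ as $n^{-1/2}\sum_{i\le n}\upsilon(O_i)$, where $\upsilon$ is bounded. Put $T_n^+=T_n+n^{-1/2}\upsilon(O_{n+1})$.

Let $f\ge0$ be smooth with compact support. The variable $f(T_n^+)$ is symmetric in $O_1,\dots,O_{n+1}$. Unless it vanishes almost surely, reweighting the product law by it gives an exchangeable law. In either case, validity implies

$$
\mathbb E_P\big[f(T_n^+)\,w_j(X_{n+1})\big(\mathbf 1\{S_{n+1}\le\widehat q(X_{n+1})\}-\tau_n\big)\big]\ge0 .
$$

Expand $f(T_n^+)=f(T_n)+n^{-1/2}\nabla f(T_n)^\top\upsilon(O_{n+1})+O(n^{-1})$ and multiply by $\sqrt n$. In the gradient term, replacing the last factor by $-\zeta(O_{n+1})$ costs $O(n^{-1/2})$. Therefore

$$
\mathbb E\big[f(T_n)\{\langle w_j,e_n\rangle+\gamma\}\big]\ge\mathbb E\{\nabla f(T_n)\}^\top\mathbb E(\upsilon w_j\zeta)-o(1).
$$

The vector $\mathbb E(\upsilon w_j\zeta)$ is the covariance of $T_n$ with $\sqrt nP_n(w_j\zeta)=G_{n,j}+\langle w_j,B\xi_n\rangle$. Passing to the limit and using Gaussian integration by parts gives

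$$
\mathbb E\big[f(\xi,G)\{\langle w_j,D(\xi,G)\rangle+\gamma-G_j-\langle w_j,B\xi\rangle\}\big]\ge0 .
$$

Since $f$ is arbitrary, the expression in braces is nonnegative almost surely. The laws of $\xi$ and $\xi'$ are equivalent, so we may average this inequality over $\xi'$. We obtain $\langle w_j,\delta(G)\rangle\ge G_j-\gamma$ almost surely, as required in (4). ∎

### A.4 Closed forms

*Proof of Corollary 3.4.* The weights are orthogonal. Given the values $\langle w_j,u\rangle$, the least possible $\|u\|^2$ is $\sum_j\langle w_j,u\rangle^2/\|w_j\|^2$. Both problems therefore separate over $j$. Coordinates with $s_j=0$ cost nothing, and the formula for $\Gamma_{\rm ex}$ is immediate.

For (5), put $x=\gamma/s_j$ and $f=\langle w_j,\delta\rangle/s_j$. Note that $\lambda-1/\lambda=x$. Take $h$ to be $\lambda/s_j$ times the $j$th column of $\Sigma$. Then $h_j=\lambda s_j$, and the likelihood ratio of this shift has second moment $e^{\lambda^2}$. The constraint and Cauchy–Schwarz give

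$$
1/\lambda\le\mathbb Ef(G+h)\le\{\mathbb Ef(G)^2\}^{1/2}e^{\lambda^2/2}.
$$

Conversely, $f(z)=\lambda^{-1}\exp(\lambda z_j/s_j-3\lambda^2/2)$ has second moment $e^{-\lambda^2}/\lambda^2$. It is feasible, because $e^t\ge1+t$ gives, for every $h$,

$$
\mathbb Ef(G+h)=\lambda^{-1}e^{\lambda(h_j/s_j-\lambda)}\ge h_j/s_j-x .
$$

For the final statement, put $f=\langle1,\delta\rangle$ and assume $\Sigma>0$. In the i.i.d. case, the upper bound on coverage makes (16) an equality, so $\mathbb Ef(G+h)=h$. Applying Cauchy–Schwarz to the likelihood ratio minus one gives $h^2\le\mathbb Ef(G)^2\,(e^{h^2/\Sigma}-1)$. Letting $h\to0$ yields $\mathbb Ef(G)^2\ge\Sigma$.

In the exchangeable case, the same passage to the limit with $g=\sum_k\theta_kt_k$ gives $\mathbb Ef(G)\le0$. Since $f(G)\ge G$, we have $f(G)=G$ almost surely. Now apply (15) in both cases. ∎

*Proof of Corollary 3.5.* Let $u_1,\dots,u_p$ be an orthonormal basis of $\mathcal E$. In (a) there are no $t_k$.

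In (b), take $t_k=\psi_{u_k}/\sqrt v$. Then $At_k=\sqrt v\,u_k$, and (13) gives $[g,t_k]=\langle Ag,u_k\rangle/\sqrt v$.

In (c), take $t_k=\sqrt\varrho\,u_k(\zeta+\zeta^\dagger)/\sigma$. Conditional independence gives $At_k=\mathbb E(\zeta^\dagger t_k\mid X)=\sigma\sqrt\varrho\,u_k$ and $\bar t_k=\sqrt\varrho\,u_k\zeta^\dagger/\sigma$. Since $2+1/\kappa=1/\varrho$, every $g\in\mathcal T$ satisfies $[g,t_k]=\langle Ag,u_k\rangle/(\sigma\sqrt\varrho)$.

In both cases these identities verify Assumption 2.1, with $b_k=\sqrt\nu\,u_k$. Thus in all three models,

$$
V=p\nu,\qquad \Sigma^{\rm ex}_{jj}=(\sigma^2-\nu)\|w_j\|^2,\qquad \Sigma^{\rm iid}_{jj}=(v-\nu)\|w_j\|^2 .
$$

Corollary 3.4 now gives (7). ∎

### A.5 Exceedance rules

**Lemma A.3 (Reduction to a binomial problem).**

(i) An exceedance rule satisfying (8) is i.i.d. valid. The rule $\varphi_a$ has miscoverage at most $a$ under exchangeability, and $r\{1-\mathbb E_r\varphi_a(J)\}\le a$ for all $r$.

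(ii) Suppose $S^\dagger\perp S\mid X$ under $P$, and define $J$ using $\widehat F=F$. For any procedure, set

$$
\varphi(j)=\alpha^{-1}\mathbb E_P\big[\{\pi(X)-\tau\}_+\mid J=j\big].
$$

Then i.i.d. validity implies (8), and exchangeable validity implies $\varphi\ge\varphi_\alpha$.

*Proof.* (i) The test point is covered if $\widehat R_{n+1}\le\tau$. Otherwise, given $J=j$, its value is one of $j+1$ exchangeable exceedances. It is then covered with probability at least $\mathbb E\ell/(j+1)=\varphi(j)$. Miscoverage is thus at most

$$
\mathbb E\big[\mathbf 1\{\widehat R_{n+1}>\tau\}\{1-\varphi(J)\}\big].
$$

Under i.i.d. sampling this is the left side of (8). Given that there are $k\ge1$ exceedances among all $n+1$ values, it equals $k\{1-\varphi(k-1)\}/(n+1)$. For $\varphi_a$, this is at most $a$.

(ii) Let $Q_r$ have density $1+(r-\alpha)\zeta/\sigma^2$ with respect to $P$. This changes the exceedance probability to $r$. By conditional independence, it leaves the law of the pool unchanged. The likelihood ratio of the data depends only on $J$, so their law given $J$ is also unchanged.

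Given a test exceedance, $X_{n+1}\sim P_X$ and $R_{n+1}$ is uniform on $(\tau,1)$. Its coverage probability given $J$ is therefore $\varphi(J)$. Validity under $Q_r$ gives (8).

For the last claim, condition $P^{n+1}$ on having $k$ exceedances. This law is exchangeable, and validity gives $k\{1-\varphi(k-1)\}/(n+1)\le\alpha$. ∎

We use two further facts. First, suppose $\widehat R$ is continuous and has exceedance probability $r$. The realized marginal coverage of an exceedance rule is then

$$
1-r+r\beta,\qquad \beta\mid J,\ell\sim\mathrm{Beta}(\ell,J+1-\ell), \tag{17}
$$

where $\beta=0$ if $\ell=0$ and $\beta=1$ if $\ell=J+1$.

Second, write $r=\alpha+\sigma h/\sqrt n$. The likelihood ratio of $Q_r^n$ to $P^n$ is

$$
\Lambda_h=\prod_{i\le n}\Big(1+\frac{h\zeta_i}{\sigma\sqrt n}\Big)\le e^{hy},
\qquad \mathbb E_\alpha\Lambda_h^2=(1+h^2/n)^n. \tag{18}
$$

*Proof of Theorem 3.6.* (i) Take $\varphi$ from Lemma A.3(ii). Jensen's inequality gives $\mathbb E\,\mathrm{MSCE}\ge\alpha^2\mathbb E_\alpha\varphi^2$. At $h=1$ we have $r\le1$, and (8) and (18) give

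$$
1-\alpha/r\le\mathbb E_r\varphi\le(e\,\mathbb E_\alpha\varphi^2)^{1/2}.
$$

The claim follows because $\alpha(1-\alpha/r)=\sigma/(\sqrt n+\sqrt{\tau/\alpha})$.

(ii) With a sufficiently large constant, (9) equals $\varphi_{\alpha_n}$ and satisfies (8). The feasible constants form a closed set, so $c_n$ exists. Lemma A.3 gives validity. If $\ell\ge1$, the cutoff has overall rank $n-J+\ell\le\lceil(n+1)(1-\alpha_n)\rceil$, which proves the comparison.

(iii) We first show that $\limsup c_n\le1$. Fix $c>1$. Suppose that (9) with constant $c$ violates (8) at $r_n=\alpha+\sigma h_n/\sqrt n$ along an infinite sequence. Put $\Psi=\alpha\sqrt n\,\varphi(J)/\sigma$. A violation implies $h_n>0$ and $\mathbb E_{r_n}\Psi<h_n$. After passing to a subsequence, one of two cases holds.

*Case $h_n\le(\log n)^{3/4}$.* Here $y-h_n\Rightarrow N(0,1)$. When $y-h_n$ is bounded, the rescaled cap $\alpha\sqrt n\,\varphi_{\alpha_n}(J)/\sigma$ is of order $\log n$. If $h_n\to h<\infty$, Fatou's lemma gives $\liminf\mathbb E\Psi\ge ce^{h-1}>h$. If $h_n\to\infty$, then $\Psi/h_n\to\infty$ in probability. Both are contradictions.

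*Case $h_n>(\log n)^{3/4}$.* By Hoeffding's inequality, $y\ge h_n/2$ outside an event of probability $o(1/n)$. For such $y$, the rescaled cap is at most $y+O(\log n)\le ce^{y-3/2}$, so $\varphi=\varphi_{\alpha_n}$. The left side of (8) is then at most $\alpha_n+o(1/n)<\alpha$. This is again a contradiction.

Now let $\eta_n=o(n^{-1/2})$ be the supremum in the statement. The true exceedance probability satisfies $|r-\alpha|\le\eta_n$, and $\pi$ is within $\eta_n$ of its mean in $L_2(P_X)$. By (17), $\sqrt{\mathrm{MSCE}}\le r\beta+2\eta_n$. Also,

$$
\mathbb E(\beta^2\mid J)=\frac{\mathbb E\{\ell(\ell+1)\mid J\}}{(J+1)(J+2)}\le\varphi(J)^2+\frac{2\varphi(J)}{J+1}.
$$

The binomial moment generating function gives $\mathbb Ee^{2y}\to e^2$. Hence $\limsup n\alpha^2\mathbb E\varphi^2\le\sigma^2/e$. Since $\mathbb E(J+1)^{-2}=O(n^{-2})$, Cauchy–Schwarz shows that the second term has mean $O(n^{-3/2})$. This proves the upper bound. The rule ignores the paired synthetic scores, so part (i), applied with a constant $S^\dagger$, gives the matching lower bound. ∎

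*Proof of Theorem 3.7.* With $\varphi$ as in Lemma A.3(ii), every procedure has absolute error at least $\alpha\mathbb E_\alpha\varphi$. For an exceedance rule with $\widehat F=F$, the function $\pi$ is constant, and (17) shows that its error equals $\alpha\mathbb E_\alpha\varphi$. Lemma A.3 therefore gives both exact formulas.

For $K\sim\mathrm{Bin}(n+1,\alpha)$, we have $\alpha\mathbb E_\alpha\varphi_\alpha(J)=\mathbb E\{K/(n+1)-\alpha\}_+$. The central limit theorem and uniform integrability give the asymptotics of $L_n^{\rm ex}$.

**Lower bound for $L_n^{\rm iid}$.** Fix $\eta\in(0,1)$. Put $L=\sqrt{(1+\eta)\log n}$ and $h=1/L$. By (8) and (18),

$$
1-\alpha/r\le\mathbb E_r\varphi\le e\,\mathbb E_\alpha\varphi+\Pr\nolimits_r(y>L).
$$

The left side is asymptotic to $\sigma/(\alpha L\sqrt n)$. Bernstein's inequality bounds the last term by $n^{-(1+\eta)/2+o(1)}$, which is negligible. Thus $L_n^{\rm iid}\ge\{1-o(1)\}\sigma/(eL\sqrt n)$.

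**Upper bound for $L_n^{\rm iid}$.** Now put $L=\sqrt{(1-\eta)\log n}$ and fix $c>1$. We use the binomial moderate-deviation estimate $\Pr_\alpha(y>\sqrt{b\log n})=n^{-b/2+o(1)}$ for fixed $b>0$. It implies

$$
a_n=\frac{c\sigma}{e\alpha L\sqrt n\,\Pr_\alpha(y>L)}\to0 .
$$

Let $\varphi$ equal $0$ for $y\le L$, equal $a_n$ for $L<y\le2\sqrt{\log n}$, and equal $1$ otherwise. Its error is at most $c\sigma/(eL\sqrt n)+n^{-2+o(1)}$.

We check (8), which is automatic for $h\le0$. For $h>0$, it suffices that $\mathbb E_r\varphi\ge\min\{\tau,\sigma h/(\alpha\sqrt n)\}$.

For $0<h\le1$, expand the logarithm in (18), using $\sum_i\zeta_i^2=n\sigma^2+(\tau-\alpha)\sigma\sqrt n\,y$. Uniformly in $h$ and on $\{y>L\}$, this gives $\log\Lambda_h\ge\{1-o(1)\}hL$. Since $e^t\ge et$, for large $n$,

$$
\mathbb E_r\varphi\ge\frac{c\sigma}{e\alpha L\sqrt n}\,e^{\{1-o(1)\}hL}\ge\frac{\sigma h}{\alpha\sqrt n}.
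$$

For $1\le h\le\log n$, note that $\varphi$ is nondecreasing, so $\mathbb E_r\varphi$ is at least its value at $h=1$. By the first inequality above, that value eventually exceeds $\sigma\log n/(\alpha\sqrt n)$. For $h>\log n$, Chebyshev's inequality gives $\Pr_r(\varphi=1)\to1$ uniformly.

Thus (8) holds for all large $n$. Letting $\eta\downarrow0$ and $c\downarrow1$ completes the proof. ∎
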